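# A Sharp Computational Threshold for Randomized Sparse Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized sparse feedback, a constant gain controls a linear plant $(A,B)$ while each state coordinate is measured independently with probability $p$. We determine how far a polynomial-time design can lower $p$ in the worst case, as a function of the spectral norm of $A$. We use the assumptions of Hadach et al. (2025): $B$ has full column rank, and the part of $A$ that the input cannot cancel is a strict contraction. Under them, a closed-form gain achieves mean-square stability for every $p>1-\|A\|^{-2}$. Conversely, fix a rational $R>1$ and a small $\varepsilon>0$. Among such plants with $\|A\|=R$, it is NP-hard to distinguish those that can be stabilized with one measurement per step on average from those that cannot be stabilized at any $p\le 1-R^{-2}-\varepsilon$. With coordinate-dependent probabilities, the least expected number of measurements is NP-hard to approximate within $n^{1/2-\delta}$ for any fixed $\delta>0$, where $n$ is the state dimension.

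## 1 Introduction

Sensing can be a major cost in a large control system. Hadach, El Hammouti, Bergou and Saoud (2025) reduce it by applying a constant gain to a randomly sparsified state. They compute a gain and a sufficient sampling probability from a linear matrix inequality, and they report an example in which $0.3\%$ of the coordinates suffice. They leave open how conservative this probability is.

In this paper, we ask how much of the conservatism any efficient method can remove under their assumptions. For plants of norm $2$, for example, the answer is $75\%$. Every larger probability is achieved by an explicit formula. Unless P = NP, no polynomial-time method can always certify $74\%$, even on plants for which one sensor per step is enough.

The contributions, all under Assumptions 1 and 2 below, are as follows.

- **A closed-form design.** An explicit gain stabilizes the plant whenever $p>1-\|A\|^{-2}$ (Theorem 1).
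- **A matching lower bound.** For each fixed rational norm $R>1$, it is NP-hard to tell whether $p=1/n$ suffices or every $p\le1-R^{-2}-\varepsilon$ fails (Theorem 2). This is the main result.
- **An unconditional example.** The threshold can be nearly necessary even when the product of the moduli of the unstable eigenvalues is arbitrarily close to $1$ (Corollary 1).
- **Adaptive sparsification.** The optimal expected number of sensors is NP-hard to approximate within $n^{1/2-\delta}$ (Theorem 3).

All proofs are in Appendix A.

## 2 Related work

**Control with random losses.** Critical loss rates are classically expressed through unstable eigenvalues (Sinopoli et al. 2004; Elia 2005; Xiao, Xie and Qiu 2012). Corollary 1 shows that, for a constant gain and independently sampled coordinates, very mild instability can force a high sampling rate. From this literature we borrow the replacement of multiplicative noise by additive noise of proportional variance. Our entropy argument is in the spirit of data-rate theorems (Nair and Evans 2004). Theorem 1 is an application of the norm-completion idea of Parrott (1978).

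**Complexity of static feedback.** Blondel and Tsitsiklis (1997) proved hardness of stabilization with bounded gains. Unconstrained static output feedback was recently proved NP-hard (Löfberg 2026; Ahmadi et al. 2026; Barkai and Shames 2026; Liu 2026). These are the closest lower bounds we know. Like Ahmadi et al., we place Boolean constraints at separated frequencies.

In those problems, part of the state cannot be measured. Here every coordinate is measured with the same probability, the gain is unrestricted, and the problem is easy for $p$ near $1$. Our reduction must therefore make available sensors useless, and keep them useless all the way up to the threshold of Theorem 1.

**Sensor and actuator selection.** Choosing a best fixed subset is hard for controllability (Olshevsky 2014) and for Kalman filtering (Zhang, Ayoub and Sundaram 2017). With uniform sampling there is no subset to choose, and the difficulty lies entirely in the gain.

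## 3 Preliminaries

### 3.1 Mathematical Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest modulus of an entry of a vector, and $\prec$ for the positive definite order. The closed unit disc is $\overline{\mathbb D}$. For a scalar or vector function $g$ on the unit circle, $\|g\|_2$ is its normalized $L^2$ norm, and
$$\mathfrak M(g)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\|g(e^{i\vartheta})\|\,d\vartheta\Big).$$
For a scalar polynomial, Jensen's formula shows that $\mathfrak M(g)$ is at least the modulus of the leading coefficient. It also gives $\mathfrak M(g)=|g(0)|$ if $g$ has no zero in the open unit disc. Algorithms receive rational data in binary.

### 3.2 Randomized Sparsification Strategies

For $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$, the closed loop is
$$x(k+1)=\big(A+BK\mathcal C(k)\big)x(k),\qquad \mathcal C(k)=\operatorname{Diag}\Big(\frac{c_1(k)}{p_1},\dots,\frac{c_n(k)}{p_n}\Big).\tag{1}$$
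The $c_i(k)$ are independent Bernoulli variables with means $p_i\in(0,1]$. The strategy is *uniform* if all $p_i$ equal $p$, and *adaptive* if they may differ. The loop is *asymptotically mean-square stable* (AMSS) if $\mathbb E\|x(k)\|^2\to0$ for every $x(0)$.

### 3.3 Second Moments

Put $D=A+BK$, $\sigma_i^2=(1-p_i)/p_i$, and
$$\mathcal T(X)=DXD^\top+BK\operatorname{Diag}(\sigma_i^2X_{ii})K^\top B^\top .$$
We use the following standard test.

**Lemma 1.** *The loop (1) is AMSS if and only if $\mathcal T(X)\prec X$ for some $X\succ0$. In that case $D$ has spectral radius less than $1$, and $X$ can be chosen so that $X=\mathcal T(X)+I$.*

## 4 Problem Formulation

We keep the assumptions of Hadach et al. (2025).

**Assumption 1.** $\operatorname{rank}B=m$.

**Assumption 2.** $\|PA\|<1$, where $P=I-B(B^\top B)^{-1}B^\top$.

**Definition 1.** A plant is *admissible* if it satisfies both assumptions. We denote by $p_{\rm opt}$ the infimum of the uniform probabilities at which some $K$ makes (1) AMSS. We denote by $ES_{\rm opt}$ the corresponding infimum of $\sum_ip_i$ over adaptive strategies.

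> **Problem 1.** For admissible plants of a given norm, how small an upper bound on $p_{\rm opt}$ can a polynomial-time algorithm guarantee? Can it do better on plants for which very few measurements suffice?

## 5 Main Results

### 5.1 A closed-form design

**Theorem 1.** *Let $(A,B)$ be admissible and let $\Pi=\operatorname{Diag}(p_1,\dots,p_n)$. If*
$$S:=I-A(I-\Pi)A^\top\succ0,$$
*then (1) is AMSS with the gain*
$$K=-(B^\top S^{-1}B)^{-1}B^\top S^{-1}A\Pi.\tag{2}$$
*In particular, every uniform $p\in(0,1]$ with $(1-p)\|A\|^2<1$ is achievable.*

The scalar plant $A=R$, $B=1$ shows that no better bound depends on the norm alone. One might still hope that an algorithm could recognize the plants that need far fewer sensors. We now show that this is NP-hard.

### 5.2 The hard plants

It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be coloured with $\{0,1\}$ so that no edge is monochromatic (Lovász 1973). We call such a hypergraph *colourable*.

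Take a 3-uniform hypergraph on vertices $1,\dots,q$, and let $s$ be its number of vertices plus edges. By adding isolated vertices, we may assume that vertex $q$ is isolated and that $s$ is large.

Fix a rational $R>1$, a number $0<\varepsilon<1-R^{-2}$, and an integer $\kappa\ge10$. Throughout, "large $s$" depends only on these three numbers, and $C$ denotes absolute constants. Set
$$N=s^\kappa,\qquad L=\lceil\log_2s\rceil^2 .$$

**Linear forms.** For $t=(t_0,\dots,t_q)$, let $\ell_1,\dots,\ell_s$ be the forms
$$t_i\ \text{ for each vertex } i,\qquad t_i+t_j+t_l-t_0\ \text{ for each edge }\{i,j,l\}.$$
A vector $\chi\in\{0,1\}^q$ is a proper colouring exactly when every $\ell_j(1,\chi)$ lies in $\{0,1\}$.

**Polynomials.** Each form receives a filter concentrated on its own frequencies:
$$\psi_j(\zeta)=\zeta^{3N}\Big[1-\frac14\Big(\frac{\zeta+\zeta^{-1}}2-\frac j{2s}\Big)^2\Big]^N,\qquad \phi_j(\zeta)=\psi_j(\zeta^s),\qquad b_j=\Big(1+\frac{\phi_j}2\Big)^{32}-1 .$$
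Define $f_t$ and the polynomials $g_0,\dots,g_q$ by
$$f_t:=t_0+\sum_{j=1}^s\ell_j(t)\,b_j=t_0+\sum_{i=0}^qt_i\,g_i .\tag{3}$$
Each $g_i$ is divisible by $\zeta^2$ and has degree at most $160Ns$.

**Dynamics.** Let $d+1$ be the least power of $4$ with $d\ge160Ns+2$. Put
$$a=1-\frac1{2d},\qquad H=d+L,\qquad n=qH,\qquad \gamma=\frac1{2dn}.$$
The plant consists of a *delay line* $\xi\in\mathbb R^d$, *taps* $y_{il}$, and an *amplifier* $\eta\in\mathbb R^L$. For a polynomial $g=\sum_{j<d}g^{(j)}\zeta^j$, write $[g]=\sum_jg^{(j)}a^{-j}\xi_{j+1}$. With inputs $u_0,\dots,u_L$, and with $+$ marking the next time step, the dynamics are
$$
\begin{aligned}
\xi_1^+&=-[\zeta^{-1}g_0]+u_0, &\qquad \xi_{j+1}^+&=a\,\xi_j\quad(1\le j<d),\\
\eta_1^+&=[g_q]+\xi_d/s+u_1, & \eta_{j+1}^+&=R\,\eta_j+u_{j+1}\quad(1\le j<L),\\
y_{il}^+&=\gamma\,[\zeta^{-2}g_i] & &(1\le i<q,\ 1\le l\le H).
\end{aligned}\tag{4}
$$
None of the brackets involves $\xi_d$. If $\zeta$ is read as the unit delay, then $[g]=g(\zeta)\xi_1$ along two-sided trajectories.

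**Sensors.** Let $U$ be the orthogonal Sylvester–Hadamard matrix of order $d+1$. Its entries are $\pm(d+1)^{-1/2}$. The state that is sampled in (1) is
$$x=(z,\ y,\ \eta_1,\dots,\eta_{L-1})\in\mathbb R^n,\qquad z=U\begin{pmatrix}\xi\\ \eta_L\end{pmatrix}.$$
This is an orthogonal change of coordinates. Let $(A,B)$ be the plant (4) written in terms of $x$.

**Proposition 1.** *For large $s$, the plant is admissible and $\|A\|=R$. The product of the moduli of its eigenvalues outside $\overline{\mathbb D}$ tends to $1$ as $s\to\infty$.*

**Proposition 2.** *Suppose the hypergraph is colourable and $s$ is large. Then a gain that reads only the taps makes (1) AMSS whenever the taps have a common probability $p$ with $np\ge s^5/\sqrt N$.*

**Proposition 3.** *Suppose the hypergraph is not colourable and $s$ is large. If every coordinate other than the taps has probability at most $1-R^{-2}-\varepsilon$, then no gain makes (1) AMSS.*

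The idea is as follows. Without a colouring, the taps cannot stabilize the delay line, even if the controller uses the amplifier as memory. It must therefore read $z$. Every entry of $z$ contains $\eta_L$, and the sampling error in a coordinate is proportional to that coordinate's size. An entropy balance shows that the amplifier contributes a factor $R^2(1-p)$ per stage to the variance of $\eta_L$, whatever the gain. Below the threshold, this drowns the useful part of $z$.

### 5.3 The threshold is sharp

**Theorem 2.** *Fix a rational $R>1$ and $0<\varepsilon<1-R^{-2}$. Given an admissible rational plant with $\|A\|=R$, it is NP-hard to distinguish the following cases under uniform sparsification.*

1. *Some gain makes (1) AMSS at $p=1/n$.*
2. *No gain makes (1) AMSS at any $p\le1-R^{-2}-\varepsilon$.*

*This holds even for plants with $O(\log^2n)$ inputs.*

**Remark 1.** Consider any polynomial-time algorithm that returns a valid upper bound on $p_{\rm opt}$. Unless P = NP, it returns at least $1-R^{-2}-\varepsilon$ on infinitely many admissible plants of norm $R$ with $p_{\rm opt}\le1/n$. Together with Theorem 1, this answers Problem 1. It does not prevent a method from doing better on particular plants.

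The next statement needs no complexity assumption.

**Corollary 1.** *For $R$ and $\varepsilon$ as above, there is an admissible plant with $\|A\|=R$ and $p_{\rm opt}\ge1-R^{-2}-\varepsilon$ for which the product of the moduli of the eigenvalues outside $\overline{\mathbb D}$ is at most $1+\varepsilon$.*

### 5.4 Adaptive sparsification

The condition $S\succ0$ is linear in $p_1,\dots,p_n$. Any weighted sensing cost can therefore be minimized over the designs of Theorem 1 by semidefinite programming. The true optimum remains hard to approximate.

**Theorem 3.** *Fix a rational $R>1$ and $0<\delta<1/2$. For admissible rational plants with $\|A\|=R$, it is NP-hard to approximate $ES_{\rm opt}$ within a factor $n^{1/2-\delta}$.*

## 6 Examples

**Grid-forming converter.** In the first example of Hadach et al., the only nonzero column of $A$ is the third, $(0.1017,\,0.025,\,2)^\top$. Hence $\|A\|^2<4.011$, and Theorem 1 allows $p=0.751$, against their reported $0.79$. In the adaptive case it allows $p_3=0.751$ with $p_1,p_2$ arbitrarily small, against $(0.026,0.026,0.794)$.

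**A slow unactuated mode.** Let $A=\operatorname{Diag}(R,\alpha)$ and $B=(1,0)^\top$, with $0<\alpha<1<R$. Any gain with $\|D\|<1$ has $|K_{11}|>R-1$ and $\|D\|\ge\alpha$. Theorem 1 of Hadach et al. therefore requires
$$p>\frac{(R-1)^2}{(R-1)^2+1-\alpha^2},$$
and the right side tends to $1$ as $\alpha\to1$. The gain (2) works for every $p>1-R^{-2}$.

## 7 Conclusion

For admissible plants and constant gains, $1-\|A\|^{-2}$ is the worst-case limit of polynomial-time design under uniform sampling, unless P = NP. Our hard plants have a growing number of inputs, and $\|PA\|$ tends to $1$ along the family. We leave open whether the same threshold holds with one input, or with $\|PA\|$ bounded away from $1$. We do not claim that the exponent in Theorem 3 is optimal.

## Appendix A

### Proof of Lemma 1

By independence, $\mathbb E[x(k+1)x(k+1)^\top]=\mathcal T(\mathbb E[x(k)x(k)^\top])$. The map $\mathcal T$ is linear and preserves the semidefinite order. If $\mathcal T(X)\prec X$ with $X\succ0$, then $\mathcal T(X)\preceq rX$ for some $r<1$, so second moments decay geometrically.

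Conversely, AMSS gives $\mathcal T^k\to0$ on symmetric matrices. Then $X=\sum_{k\ge0}\mathcal T^k(I)$ converges and satisfies $X=\mathcal T(X)+I\succ DXD^\top$. ∎

### Proof of Theorem 1

Expanding both sides shows that
$$\mathcal T(I)=A(I-\Pi)A^\top+(A\Pi+BK)\Pi^{-1}(A\Pi+BK)^\top .$$
Hence $I-\mathcal T(I)=S^{1/2}(I-MM^\top)S^{1/2}$, where $M=S^{-1/2}(A\Pi+BK)\Pi^{-1/2}$.

With the gain (2), $M=QS^{-1/2}A\Pi^{1/2}$. Here $Q$ is the orthogonal projector onto $(S^{-1/2}\operatorname{Im}B)^\perp=S^{1/2}\ker B^\top$. Given $v\ne0$, write $Qv=S^{1/2}w$ with $B^\top w=0$. Then
$$\|M^\top v\|^2=w^\top A\Pi A^\top w=\|Qv\|^2-\big(\|w\|^2-\|A^\top w\|^2\big).$$
If $w=0$, this is zero. Otherwise the term in parentheses is positive by Assumption 2. In both cases $\|M^\top v\|<\|v\|$. Thus $\mathcal T(I)\prec I$, and Lemma 1 applies. ∎

### Two lemmas on the polynomials

**Lemma 2.** *The filters have the following properties.*

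(a) *On $\overline{\mathbb D}$, $|\phi_j|\le1$ and $|b_j|\le C|\phi_j|$. Moreover, $\|g_i\|_2\le CsN^{-1/4}$.*

(b) *For $i\ne j$, $|\phi_i\phi_j|\le e^{-N/(32s^2)}$ on $\overline{\mathbb D}$.*

(c) *For every $j$ and every $\lambda$ of modulus $1$, there are $\lambda',\alpha$ of modulus $1$ with $|\lambda'-\lambda|\le\pi/s$ and*
$$\phi_j\big(\lambda'e^{-w/(3Ns)}\big)=\alpha e^{-w}\big(1+O(1/N)\big).$$
*The error is uniform in $j$, in $\lambda$, and for $w$ in any fixed bounded set.*

*Proof.* On the unit circle,
$$|\psi_j(e^{i\vartheta})|\le\exp\Big(-\frac N4\Big(\cos\vartheta-\frac j{2s}\Big)^2\Big).$$
Since $0<j/(2s)\le1/2$, the cosine crosses this level with slope bounded away from zero. Hence $\|\phi_j\|_2^2=\|\psi_j\|_2^2\le CN^{-1/2}$. Each $g_i$ is a signed sum of at most $s$ of the $b_j$. These facts and the maximum principle give (a).

For $i\ne j$, the squared distances from $\cos\vartheta$ to $i/(2s)$ and $j/(2s)$ sum to at least $1/(8s^2)$. This gives (b) on the circle, and hence on $\overline{\mathbb D}$.

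For (c), let $\cos\vartheta_j=j/(2s)$, and let $\lambda'$ be an $s$-th root of $e^{i\vartheta_j}$ nearest to $\lambda$. We must evaluate $\psi_j$ at $e^{i\vartheta_j}e^{-w/(3N)}$. Its first factor equals $e^{3iN\vartheta_j}e^{-w}$, and its second is $(1+O(N^{-2}))^N$. ∎

The next lemma says that, without a colouring, $f_t$ is unstable even if $t$ is a dynamic controller of low order. It also tolerates a perturbation that is small only in geometric mean.

**Lemma 3.** *Suppose the hypergraph is not colourable and $s$ is large. Let $t=(t_0,\dots,t_q)$ and $\Gamma$ be vectors of polynomials of degree at most $L+1$, with $t_0(0)=1$ and $\mathfrak M(\Gamma)\le1/d$. Let $F$ be a polynomial such that*
$$|F(\zeta)-f_{t(\zeta)}(\zeta)|\le\frac{|t_q(\zeta)|}s+\sqrt d\,\|\Gamma(\zeta)\|\qquad(\zeta\in\overline{\mathbb D}).\tag{5}$$
*Then $F$ has a zero in the open unit disc.*

*Proof.* **Step 1: normalization.** Put $J=L+1$. By the Fejér–Riesz theorem, there are $\beta_1,\dots,\beta_J\in\overline{\mathbb D}$ with
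$$\|\Gamma(\zeta)\|=\mathfrak M(\Gamma)\prod_{i=1}^J|1-\beta_i\zeta|\qquad(|\zeta|=1).$$
If $\Gamma=0$, take all $\beta_i=0$. Let $r=1-1/(2J)$ and $E(\zeta)=\prod_i(1-r\beta_i\zeta)$. We have $r^J\ge1/2$, and $r|1-w|\le|1-rw|$ for $|w|\le1$. Hence $\|\Gamma/E\|\le2/d$ on the circle, and so on $\overline{\mathbb D}$.

Let $\mu=\max_{\overline{\mathbb D}}\|t/E\|_\infty$. Evaluating at $0$ gives $\mu\ge1$. The maximum is attained at some $\lambda$ on the unit circle. Put $\theta=t/(\mu E)$. Then $\|\theta\|_\infty\le1$ on $\overline{\mathbb D}$, with equality at $\lambda$. By (5),
$$\Big|\frac F{\mu E}-\theta_0-\sum_j\ell_j(\theta)b_j\Big|\le\frac1s+\frac2{\sqrt d}\qquad\text{on }\overline{\mathbb D}.\tag{6}$$

**Step 2: $\theta$ varies slowly.** We prove a crude Bernstein inequality for rational functions (compare Borwein and Erdélyi 1996). Let $E^*(\zeta)=\prod_i(\zeta-r\bar\beta_i)$. Each entry of $t/(\mu E^*)$ is analytic for $|\zeta|\ge1$, including at infinity, and has modulus at most $1$ on the unit circle. Thus $\|\theta\|_\infty\le|E^*/E|$ for $|\zeta|\ge1$.

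On the unit circle, corresponding factors of $E$ and $E^*$ have equal modulus, at least $1/(2J)$. Moving radially to $|\zeta|=1+1/(4J^2)$ changes each factor by at most $1/(4J^2)$. On this larger circle, therefore,
$$\|\theta\|_\infty\le\Big(\frac{1+1/(2J)}{1-1/(2J)}\Big)^J\le4 .$$
Since $E$ has no zero on or inside it, Cauchy's estimate gives
$$\|\theta'\|_\infty\le16J^2\qquad\text{on }\overline{\mathbb D}.\tag{7}$$

**Step 3: some constraint is violated at $\lambda$.** Write $\tau=\theta(\lambda)\in\mathbb C^{q+1}$. We claim that for some $j$, both
$$v_1=\ell_j(\tau)\quad\text{and}\quad v_0=\tau_0-\ell_j(\tau)$$
have modulus at least $1/5$.

Otherwise, every $\ell_j(\tau)$ is at distance less than $1/5$ from $\{0,\tau_0\}$. The vertex forms and $\|\tau\|_\infty=1$ then give $|\tau_0|\ge4/5$. Choose $\chi_i\in\{0,1\}$ with $|\tau_i-\chi_i\tau_0|<1/5$. For each edge $\{i,j,l\}$ there is $\chi'\in\{0,1\}$ with
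$$|\chi_i+\chi_j+\chi_l-1-\chi'|\,|\tau_0|<4/5 .$$
The integer factor must vanish, so $\chi$ is a proper colouring. This contradiction proves the claim. Note also that $|v_1|\le4$ and $|v_0|\le5$.

**Step 4: the violation produces a zero.** Suppose the lemma fails along a sequence with $s\to\infty$. For each member, apply Lemma 2(c) to the above $j$ and $\lambda$, and put $\zeta(w)=\lambda'e^{-w/(3Ns)}$. Pass to a subsequence on which $v_0,v_1,\alpha$ converge, and use the same letters for the limits.

Let $w$ range over a compact subset of $\{\operatorname{Re}w>0\}$, so that $|\zeta(w)|<1$. By (7), $\theta(\zeta(w))=\tau+O(J^2/s)$ entrywise. By Lemma 2(c), $|\phi_j(\zeta(w))|$ is bounded below. By Lemma 2(a) and (b), the other terms of the sum in (6) therefore total $O(se^{-N/(32s^2)})$. Consequently
$$\frac{F(\zeta(w))}{\mu E(\zeta(w))}\longrightarrow v_0+v_1\Big(1+\frac{\alpha e^{-w}}2\Big)^{32}$$
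locally uniformly on $\{\operatorname{Re}w>0\}$.

The limit is nonconstant, and we now find a zero of it. Since $1/20\le|v_0/v_1|\le25$, the number $-v_0/v_1$ has a 32nd root $\omega$ with $\big||\omega|-1\big|<0.11$ and $0<\arg\omega\le\pi/16$. Then $0<|2(\omega-1)|<1$, so $\alpha e^{-w}=2(\omega-1)$ has a solution with $\operatorname{Re}w>0$. By Hurwitz's theorem, $F$ has a zero in the open unit disc for all late members of the subsequence. This is a contradiction. ∎

### Proof of Proposition 1

Orthogonal changes of coordinates preserve all the claims, so we work with (4). The inputs act on distinct coordinates, which gives Assumption 1.

Since $a^d\ge1/2$, the functional $[g]$ has norm at most $2\|g\|_2$. By Lemma 2(a), every bracket in (4) has norm $o(1)$. The unactuated rows are those of $\xi_2,\dots,\xi_d$ and $y$. Hence, for large $s$,
$$\|PA\|^2\le a^2+n\gamma^2\le1-\frac1{2d}+\frac1{4d^2}<1 .$$

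With zero input, $(\xi^+,y^+,\eta_1^+)$ depends only on $\xi$, through a map of norm at most $1+o(1)$. The remaining entries of the next state are $R\eta_1,\dots,R\eta_{L-1}$. Thus $\|A\|=R$ for large $s$.

Finally, $A$ is block triangular and $\det(I-\zeta A)=1+g_0(\zeta)$. By Jensen's formula, the product in the statement equals $\mathfrak M(1+g_0)\le1+\|g_0\|_2=1+o(1)$. ∎

### Proof of Proposition 2

Let $\chi$ be a proper colouring with $\chi_q=0$, and let $f=f_{(1,\chi)}$. Then $f-1$ is the sum of a subset of the $b_j$. By Lemma 2(b), at each point of $\overline{\mathbb D}$ at most one $|\phi_j|$ exceeds $e^{-N/(64s^2)}$. Also $|1+b_j|\ge2^{-32}$ there. So for large $s$,
$$|f|\ge2^{-32}-Cse^{-N/(64s^2)}\ge2^{-33}\qquad\text{on }\overline{\mathbb D}.$$

Let $\hat y$ denote the sampled and rescaled taps. Use the feedback
$$u_0=-\frac1{\gamma H}\sum_{i<q}\sum_{l\le H}\chi_i\,\hat y_{il},\qquad u_1=\dots=u_L=0 .$$
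In terms of the unit delay, (4) gives
$$(1+g_0)\xi_1=\zeta u_0,\qquad \zeta y_{il}=\gamma g_i\xi_1 .\tag{8}$$
Eliminating all variables other than $\xi_1$, whose block in $D$ is nilpotent, yields $\det(I-\zeta D)=f(\zeta)$. Hence $D$ is stable.

Let $B_0$ be the column of $B$ for $u_0$. Then
$$\mathcal T(X)=DXD^\top+\beta(X)B_0B_0^\top,\qquad \beta(X)=\frac{1-p}{p\gamma^2H^2}\sum_{i,l}\chi_iX_{y_{il},y_{il}} .$$
Let $W=\sum_{k\ge0}D^kB_0B_0^\top(D^k)^\top$. By (8), the transfer function from a disturbance added to $u_0$ to the tap $y_{il}$ is $\gamma g_i/f$. Using $n=qH$ and Lemma 2(a),
$$\beta(W)\le\frac1{pH}\sum_{i<q}\|g_i/f\|_2^2\le\frac{Cs^4}{np\sqrt N}\le\frac Cs<1 .$$
For small $r>0$, the matrix $X=W+r\sum_{k\ge0}D^k(D^k)^\top$ is positive definite and satisfies
$$X-\mathcal T(X)=(1-\beta(X))B_0B_0^\top+rI\succ0 .$$
Lemma 1 completes the proof. ∎

### Proof of Proposition 3

Suppose that some $K$ makes (1) AMSS, and take $X=\mathcal T(X)+I$ from Lemma 1. Consider the stationary Gaussian process
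$$x^+=Ax+BKo+\omega,\qquad o=x+\nu .\tag{9}$$
Here $\nu$ and $\omega$ are independent white noises with covariances $\operatorname{Diag}(\sigma_i^2X_{ii})$ and $I$. Since $D$ is stable, the state covariance is $X\succ0$. Every coordinate other than a tap has $\sigma_i^2\ge R^{-2}$.

Write $\eta'=(\eta_1,\dots,\eta_{L-1})$ and $\mathbf v=(\xi_1,\dots,\xi_{d-1},y)$. Define the positive conditional variances
$$V_\xi=\operatorname{Var}(\xi_d\mid\mathbf v),\qquad V_\eta=\operatorname{Var}(\eta_L\mid\xi,y,\eta').$$

**Step 1: no gain can silence the amplifier.** We show that
$$V_\eta\ge\Lambda V_\xi,\qquad \Lambda=\frac{(1+\varepsilon R^2)^{L-1}}{s^2\big(1+(d+1)R^2\big)^2}.\tag{10}$$
Let $h$ denote differential entropy and $\mathcal I$ mutual information. Put $\mathbf w=(\xi_d,\eta')$.

By (4) and (9), $(\xi^+,y^+)$ is a function of $(\mathbf v,o,\omega)$. Also, $\eta^+$ equals $\operatorname{Diag}(1/s,R,\dots,R)\,\mathbf w$ plus a function of $(\mathbf v,o,\omega)$. Stationarity and the independence of $\omega$ from $(x,\nu)$ give
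$$
\begin{aligned}
h(\eta\mid\xi,y)&=h(\eta^+\mid\xi^+,y^+)\ \ge\ h(\eta^+\mid\mathbf v,o,\omega)\\
&=\log(R^{L-1}/s)+h(\mathbf w\mid\mathbf v)-\mathcal I(\mathbf w;o\mid\mathbf v).
\end{aligned}
$$
By the chain rule,
$$h(\eta\mid\xi,y)=h(\eta'\mid\xi,y)+h(\eta_L\mid\xi,y,\eta'),\qquad h(\mathbf w\mid\mathbf v)=h(\xi_d\mid\mathbf v)+h(\eta'\mid\xi,y).$$
The finite term $h(\eta'\mid\xi,y)$ cancels. Since $\mathbf w$ is a function of $x$, we obtain
$$\tfrac12\log(V_\eta/V_\xi)\ge\log(R^{L-1}/s)-\mathcal I(x;o\mid\mathbf v).\tag{11}$$

The entries of $\nu$ are independent, so $\mathcal I(x;o\mid\mathbf v)$ is at most the sum of the following contributions.

- The taps contribute nothing, because $y$ is part of $\mathbf v$.
- Each of the $L-1$ entries of $\eta'$ contributes at most $\frac12\log(1+\sigma_i^{-2})\le-\frac12\log(R^{-2}+\varepsilon)$.
- Given $\mathbf v$, the vector $z$ depends only on $\xi_d$ and $\eta_L$. Its conditional covariance, normalized by the noise covariance, has rank at most $2$ and trace at most $(d+1)R^2$. It contributes at most $\log(1+(d+1)R^2)$.

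Substituting these bounds in (11) gives (10).

Each entry of $z$ is $\pm\eta_L/\sqrt{d+1}$ plus a function of $\xi$, so its variance is at least $V_\eta/(d+1)$. The noise on each entry of $z$ therefore has variance at least
$$V_*:=\frac{V_\eta}{(d+1)R^2}.\tag{12}$$

**Step 2: the characteristic polynomial.** Consider the loop (9) driven only by a noise $\nu_z$ on the sensors $z$. Let $U_1$ consist of the first $d$ columns of $U$.

The amplifier with its feedback is a linear system with state $\eta\in\mathbb R^L$ and output $u_0$. Its inputs are $U_1\xi+\nu_z$, the taps $y$, and the signal
$$[g_q]+\xi_d/s=\big(g_q+(a\zeta)^{d-1}/s\big)\xi_1 .$$
Its state matrix $G$ is the $\eta$-block of $D$ in the coordinates $(\xi,y,\eta)$. Put $t_0(\zeta)=\det(I-\zeta G)$. By Cramer's rule and the second identity in (8),
$$\zeta t_0u_0=\Gamma^\top(U_1\xi+\nu_z)-\sum_{i=1}^{q-1}t_ig_i\,\xi_1-t_q\big(g_q+(a\zeta)^{d-1}/s\big)\xi_1 ,$$
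for polynomials $t_1,\dots,t_q$ and a polynomial vector $\Gamma$, all of degree at most $L+1$. The first identity in (8) now gives
$$F\xi_1=\Gamma^\top\nu_z,\qquad F=f_t+\frac{(a\zeta)^{d-1}}s\,t_q-\Gamma^\top U_1\big(1,a\zeta,\dots,(a\zeta)^{d-1}\big)^\top.\tag{13}$$
In particular, $F$ satisfies (5).

In the coordinates $(\xi,y,\eta)$, deleting the row and column of $\xi_1$ from $I-\zeta D$ leaves a block triangular matrix with determinant $t_0$. The elimination above shows that its Schur complement is $F/t_0$. Hence $F=\det(I-\zeta D)$. Since $D$ is stable, $F$ has no zero in $\overline{\mathbb D}$, and $\mathfrak M(F)=F(0)=1$.

**Step 3: the gain from $z$ is small in geometric mean.** By (12), the process (9) is the sum of two independent processes, one of which is the response to white noise $\nu_z$ of covariance $V_*I$ alone.

Take any real vector $\mathbf c$. In that response, $\xi_d-\mathbf c^\top\mathbf v=Y(\zeta)\xi_1$ for a polynomial $Y$ of degree $d-1$ with leading coefficient $a^{d-1}\ge1/2$. Here we use (8) and $\deg g_i\le d-2$. The other process can only increase the variance. By (13) and Jensen's inequality, the full process satisfies
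$$\operatorname{Var}(\xi_d-\mathbf c^\top\mathbf v)\ge V_*\|Y\Gamma/F\|_2^2\ge V_*\frac{\mathfrak M(Y)^2\,\mathfrak M(\Gamma)^2}{\mathfrak M(F)^2}\ge\frac{V_*}4\,\mathfrak M(\Gamma)^2 .$$
The minimum of the left side over $\mathbf c$ is $V_\xi$. With (10) and (12), this yields
$$\mathfrak M(\Gamma)^2\le\frac{4(d+1)R^2}{\Lambda}.$$

Now $d$ is polynomial in $s$, whereas $L\ge(\log_2s)^2$. So $\Lambda$ grows faster than every power of $s$, and $\mathfrak M(\Gamma)\le1/d$ for large $s$. By Lemma 3, $F$ has a zero in the open unit disc. This contradicts Step 2. ∎

### Proof of Theorem 2

Take $\kappa=10$, so that $s^5/\sqrt N=1$. By Proposition 1, the plant is admissible and has norm $R$. A colourable hypergraph gives case 1 by Proposition 2. Any other hypergraph gives case 2 by Proposition 3. There are $L+1=O(\log^2n)$ inputs. The reduction takes polynomial time, as shown in the last subsection. ∎

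### Proof of Corollary 1

The complete 3-uniform hypergraph on five vertices is not colourable. Add sufficiently many isolated vertices and apply Propositions 1 and 3. ∎

### Proof of Theorem 3

Take $\varepsilon=(1-R^{-2})/2$. If the hypergraph is not colourable, Proposition 3 shows that every stabilizing strategy has some $p_i>\varepsilon$. Hence $ES_{\rm opt}\ge\varepsilon$.

If it is colourable, apply Proposition 2 and let the probabilities of the other coordinates tend to zero. This gives $ES_{\rm opt}\le s^{5-\kappa/2}$.

Since $n\le Cs^{\kappa+2}$, we may fix $\kappa$ so large that $(\kappa/2-5)/(\kappa+2)>1/2-\delta$. The ratio between the two cases then exceeds $n^{1/2-\delta}$ for large $s$. ∎

### On the complexity of the constructions

For rational data, the gain (2) takes $O(n^3)$ arithmetic operations and has polynomial bit length.

In the reduction, $R$ and $\kappa$ are fixed, so $N$, $d$ and $n$ are polynomial in $s$. The coefficients of the $g_i$ are rationals with $O(N\log s)$ bits, obtained by polynomial multiplication. The powers $a^{-j}$ have $O(d\log d)$ bits. The matrix $U$ is rational because $d+1$ is a power of $4$. Thus $(A,B)$ is computed exactly in polynomial time.
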